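\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\BB}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rQ}{\rho_{\mathrm Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\id}{Id}

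\title{On the worst-case decay rate of the Arrow--Hurwicz differential system
for non-quadratic objective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Arrow--Hurwicz differential system in real Hilbert spaces for an
$\alpha$-strongly convex objective function with Lipschitz gradient and a
constraint operator whose non-zero singular values are at least $\sqrt\beta$.
For quadratic objectives, the solutions decay like a damped harmonic
oscillator, with exponent $\alpha/2$ once $\beta$ is large. We ask whether the
same exponent is valid for all objectives. In the worst case it never is, but
the loss is doubly exponentially small: it is of the form
$\exp(-\Theta(\e^{\pi\sqrt\beta/\alpha}))$. For a given constraint operator,
there is no loss at all if the sum of $\e^{-\pi s/\alpha}$ over its distinct
singular values $s$ is small. There is a loss if this sum is large and the
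singular values are at least double. In particular, the least dimension in
which the oscillator exponent fails is of the exact order
$\e^{\pi\sqrt\beta/\alpha}$. Both the decay estimates and the slow solutions
are built from inner functions on a strip.
\end{abstract}

\noindent\textbf{AMS classification:} 37N40; 90C25; 93D23; 30J10

\section{Introduction}\label{sec1}
Given real Hilbert spaces $X$ and $Y$ and numbers $0<\alpha<\gamma$, let
$\FF_{\alpha,\gamma}$ be the class of $\alpha$-strongly convex functions
$f:X\to\R$ with $\gamma$-Lipschitz gradient. We are concerned with the problem
\begin{equation}\tag{P}
 \inf\,\{f(x)\mid Ax=b\},
\end{equation}
its Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$, and the Arrow--Hurwicz
differential system \cite{AHU}
\begin{equation}\tag{AH}\label{AH}
 \begin{cases}
  \dot x+\nabla f(x)+A^*\lambda=0\\
  \dot\lambda+b-Ax=0.
 \end{cases}
\end{equation}
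Here $A:X\to Y$ is a non-zero bounded linear operator. We write
\[
 \Sigma(A)=\{s>0\mid s^2\in\spec(A^*A)\}
\]
for the set of its singular values, without multiplicities. Our standing
assumptions are:
\begin{enumerate}[({A}1)]
 \item $f\in\FF_{\alpha,\gamma}$ and $b\in A(X)$;
 \item $\Sigma(A)\subset[\sqrt\beta,+\infty)$, where $\beta>0$.
\end{enumerate}
Assumption (A2) holds if $A^*A\ge\beta\id$ or $AA^*\ge\beta\id$, and it makes
the range of $A$ closed. The saddle points of $L$ then form a non-empty set
$S\times M$, in which $S$ is a singleton and $M$ is a translate of $\ker A^*$.

\subsection{Preliminary facts}
The solution of \eqref{AH} starting at $(x_0,\lambda_0)$ converges to
$(\xi,\eta)=\proj_{S\times M}(x_0,\lambda_0)$; see Niederl\"ander \cite{Nie}.
Exponential estimates go back to Polyak \cite{Pol}. For matrices of full row
rank, Qu and Li \cite[Theorem 1]{QL} proved a global estimate with exponent
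$\frac{\beta}{8}\min\{1/\gamma,\alpha/\norm A^2\}$. Related primal-dual flows
were treated by frequency-domain methods in \cite{DKJ}, and Ozaslan and
Jovanovi\'c \cite{OJ} gave a bound that does not involve the condition number
of $A$.

Our starting point is \cite[Theorem 4.1]{Nie}. Set
\[
 \rQ=\begin{cases}
  \alpha/2,&\gamma^2\le4\beta,\\
  \min\{\alpha,\gamma-\sqrt{\gamma^2-4\beta}\}/2,&\gamma^2>4\beta.
 \end{cases}
\]
This is the smallest decay exponent among the oscillators
$\ddot u+k\dot u+\beta u=0$ with $\alpha\le k\le\gamma$. It equals $\alpha/2$
exactly when $4\beta\ge\alpha(2\gamma-\alpha)$. The cited theorem gives
$\norm{x(t)-\xi}=\OO(\e^{-\rQ t})$, possibly with an additional factor $t$, if
$A^*A\ge\beta\id$ and $f\in\FF_{\alpha,\gamma}$ is a $C^2$ function with
\begin{equation}\tag{C}\label{C}
 f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\ip{\nabla^2f(x)(y-x)}{y-x},
 \quad\forall x,y\in X.
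\end{equation}
Condition \eqref{C} serves only to discard one term of a Lyapunov identity.
However, it forces $f$ to be quadratic (Proposition~\ref{pr:C}). We therefore
ask: \emph{is the exponent $\rQ$ valid without condition \eqref{C}, and if not,
how much is lost?}

Non-quadratic worst cases have recently been found for momentum methods; see
Pokutta and Stellato \cite{PS} for Nesterov's method, and Pasechnyuk-Vilensky
and Tak\'a\v c \cite{PT1,PT2} for the heavy-ball method and flow. These works
interpolate orthogonal sums of planar spirals by a convex function, using
\cite{THG} and extending the cycles of \cite{GTD}. The dual objects are the
multipliers of Zames and Falb \cite{ZF} with exponential weights \cite{HS,Fre};
see also \cite{KS}. We borrow this framework. What is particular to \eqref{AH}
is that, for $f=\alpha\norm\cdot^2/2$, all singular values $s>\alpha/2$ produce
the same exponent $\alpha/2$, each at its own frequency. One multiplier must
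therefore have a prescribed phase at all these frequencies. We turn this
requirement into a problem on the zeros of bounded holomorphic functions in a
strip, and solve that problem up to absolute constants.

\subsection{Presentation of the results}
Fix $\alpha,\gamma,\beta$. Let $\rho(A)$ be the supremum of all $\rho\ge0$ such
that
\[
 \norm{(x(t),\lambda(t))-(\xi,\eta)}=\OO(\e^{-\rho t})\quad\text{as }t\to+\infty
\]
for all $f$ and $b$ satisfying (A1) and all solutions of \eqref{AH}. Let
$\rho_*$ be the infimum of $\rho(A)$ over all $X,Y,A$ satisfying (A2). Put
\[
 \Lambda=\e^{\pi\sqrt\beta/\alpha},\qquad
 \BB(A)=\sum_{s\in\Sigma(A)}\e^{-\pi s/\alpha}\in(0,+\infty].
\]
The letters $c$ and $C$ without subscripts denote positive \emph{absolute}
constants, which may change from line to line.

Our first result (Theorem~\ref{th:main}) states that, for all values of the
parameters,
\begin{equation}\label{main}
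 \min\Big\{\rQ,\ \frac\alpha2\big(1-\e^{-c\Lambda}\big)\Big\}\ \le\ \rho_*\ \le\
 \min\Big\{\rQ,\ \frac\alpha2\Big(1-\Big(1-\frac\alpha\gamma\Big)
 \e^{-C\Lambda}\Big)\Big\}.
\end{equation}
Thus quadratic functions are the worst case unless $\rQ$ is doubly
exponentially close to $\alpha/2$. On the other hand, $\rho_*<\alpha/2$ however
large $\beta$ is and however close $\gamma$ is to $\alpha$.

The second result concerns a single operator. We show in
Theorem~\ref{th:small} that
\[
 \BB(A)\le c\quad\Longrightarrow\quad\rho(A)\ge\rQ.
\]
Conversely, if $\Sigma(A)$ consists of singular values of multiplicity at least
two, then Theorem~\ref{th:large} gives
\[
 \BB(A)>C\quad\Longrightarrow\quad\rho(A)<\alpha/2.
\]
It follows that, when $\rQ=\alpha/2$, the least dimension of a counterexample
to the exponent $\rQ$ lies between $c\Lambda$ and $C\Lambda$
(Corollary~\ref{co:dim}).

All these statements concern exponents. We do not study polynomial factors at
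the limiting exponent, and we do not optimize $c$ and $C$.

\subsection{Organization}
Section~\ref{sec2} collects normalizations and the convexity inequalities that
we need. The decay estimates are proved in Section~\ref{sec3}, and slow
solutions are constructed in Section~\ref{sec4}. Section~\ref{sec5} combines
the two.

\section{Basic properties}\label{sec2}
We first determine the scope of condition \eqref{C}.

\begin{proposition}\label{pr:C}
A $C^2$ function $f:X\to\R$ satisfies \eqref{C} if and only if it is a
polynomial of degree at most two.
\end{proposition}
\begin{proof}
Such polynomials satisfy \eqref{C} with equality. Conversely, assume \eqref{C},
fix $y\in X$, and let $g(t)=f(ty)$. Then
$g(t+h)\ge g(t)+g'(t)h+g''(t)h^2/2$ for all $t,h\in\R$. This inequality passes
to the convolution of $g$ with any non-negative mollifier. Letting $h\to0$ from
both sides shows that the third derivative of the convolution vanishes. Hence
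$g''$ is constant, and
$f(y)=f(0)+\ip{\nabla f(0)}y+\ip{\nabla^2f(0)y}y/2$.
\end{proof}

Let $z=(x,\lambda)$ solve \eqref{AH}. Since $\dot\lambda\in A(X)$, we have
$\lambda(t)-\eta\in A(X)$ for all $t$. After translating $(\xi,\eta)$ to the
origin and subtracting an affine function from $f$, we may assume that
\begin{equation}\label{normal}
 b=0,\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad\lambda(t)\in A(X).
\end{equation}
Then $\norm{A^*\lambda}^2\ge\beta\norm\lambda^2$, and \eqref{AH} gives
\[
 \frac{\mathrm d}{\mathrm dt}\norm z^2\le-2\alpha\norm x^2,\qquad
 \frac{\mathrm d}{\mathrm dt}\ip{Ax}\lambda\le
 \Big(\norm A^2+\frac{\gamma^2}2\Big)\norm x^2-\frac\beta2\norm\lambda^2.
\]
So $\norm z$ is non-increasing. Adding a small multiple of the second
inequality to the first shows, as in \cite{QL}, that $\norm z$ decays with some
positive exponent.

For $\rho>0$, the function $t\mapsto z(t/\rho)$ solves \eqref{AH} with data
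$f/\rho$ and $A/\rho$. By \emph{working in scale $\rho$} we mean that this
substitution has been made, and that $\alpha,\gamma,\beta$ now stand for
$\alpha/\rho,\gamma/\rho,\beta/\rho^2$. The exponent $\rho$ becomes $1$, while
$\gamma/\alpha$, $\Lambda$ and $\BB(A)$ are unchanged. In any scale we write
\[
 a=\alpha-2,\qquad\Delta=\gamma-\alpha.
\]
If $0<\rho<\rQ$, then $\rho<\alpha/2$ and $\rho^2-\gamma\rho+\beta>0$. In scale
$\rho$, these inequalities read
\begin{equation}\label{scale}
 a>0,\qquad0<\Delta<\beta-1-a.
\end{equation}

The next lemma is a form of the interpolation theorem of \cite{THG}. We include
the short proof because we need infinite families of points.

\begin{lemma}\label{lm:interp}
\begin{enumerate}[(i)]
 \item Let $f\in\FF_{\alpha,\gamma}$ with $f(0)=0$ and $\nabla f(0)=0$. Put
 $p(x)=\nabla f(x)-\alpha x$ and $q(x)=\gamma x-\nabla f(x)$. There are
 continuous functions $U,V:X\to[0,+\infty)$, vanishing at $0$, such that
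 $\ip{p(x)}{q(y)}\le U(x)+V(y)$ for all $x,y\in X$, with equality if $x=y$.
 \item Let $(x_i,g_i,U_i,V_i)_{i\in I}$ be a non-empty family in
 $X^2\times\R^2$. Put $p_i=g_i-\alpha x_i$ and $q_i=\gamma x_i-g_i$. Suppose
 that $\ip{p_i}{q_j}\le U_i+V_j$ for all $i,j$, with equality if $i=j$. Then
 some $f\in\FF_{\alpha,\gamma}$ satisfies $\nabla f(x_i)=g_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $h=f-\alpha\norm\cdot^2/2$ is convex and its gradient $p$ is
$\Delta$-Lipschitz. Hence (see \cite[Theorem 18.15]{BC})
\[
 h(y)\ge h(x)+\ip{p(x)}{y-x}+\norm{p(y)-p(x)}^2/(2\Delta).
\]
With $V=\Delta h-\norm p^2/2$, this reads
$V(y)-V(x)\ge\ip{p(x)}{q(y)-q(x)}$. Set $U=\ip pq-V$. Taking $x=0$ or $y=0$
shows that $U$ and $V$ are non-negative.

(ii) The lower semi-continuous convex function
$\phi=\sup_i(\ip{p_i}\cdot-U_i)$ satisfies $\phi(q_j)=V_j$ and
$p_j\in\partial\phi(q_j)$. Its Moreau envelope
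$\phi_1=\min_y(\phi(y)+\norm{\cdot-y}^2/2)$ is convex, has a $1$-Lipschitz
gradient, and satisfies $\nabla\phi_1(p_j+q_j)=p_j$. As $p_j+q_j=\Delta x_j$,
we may take $f(x)=\alpha\norm x^2/2+\phi_1(\Delta x)/\Delta$.
\end{proof}

Finally, for $\omega\in\R$ and $\sigma\ge0$, we define
\begin{equation}\label{symbols}
 v=\frac\sigma{1+\omega^2}-1,\quad
 K=1-i\omega+\frac\sigma{1-i\omega}=2+v(1+i\omega),\quad
 w=(K-\alpha)(\gamma-\overline K).
\end{equation}
To produce the motion $x=\e^{(-1+i\omega)t}$ in an eigenplane of $A^*A$ with
eigenvalue $\sigma$, the system \eqref{AH} requires the gradient $Kx$.

\section{Exponential decay rate estimates}\label{sec3}

\subsection{A frequency criterion}
By a \emph{Zames--Falb multiplier}, or \emph{multiplier} for short, we mean a
function
\[
 \Psi(\omega)=m-\int_\R\nu(\tau)\e^{i\omega\tau}\dd\tau,\qquad
 m>0,\quad\nu\ge0,\quad\int_\R\e^{\pm\tau}\nu(\tau)\dd\tau\le m.
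\]
It satisfies $|\Psi|\le2m$ and $\re\Psi\ge m-\int\nu>0$. We record its phase in
the even function
\[
 J(\omega)=1-\frac{\omega\im\Psi(\omega)}{\re\Psi(\omega)}.
\]
Since $w=\Delta(K-\alpha)-|K-\alpha|^2$ and $K-\alpha=v-a+i\omega v$, we have
\begin{equation}\label{identity}
 \re(\Psi w)=\re\Psi\cdot\big(\Delta(vJ-a)-|K-\alpha|^2\big).
\end{equation}
We shall look for multipliers that satisfy
\begin{equation}\tag{F}\label{F}
 (\beta-1-a)(vJ-a)\le|K-\alpha|^2,\quad
 \forall\omega\in\R,\ \forall\sigma\in\spec(A^*A).
\end{equation}
The passage from \eqref{F} to a decay estimate is of a standard type; compare
\cite[Theorem 2.5]{PT1} in discrete time.

\begin{proposition}\label{pr:crit}
Let $0<\rho_0\le\rQ$. Suppose that, in every scale $\rho\in(0,\rho_0)$, some
multiplier satisfies \eqref{F}. Then for each $\rho\in(0,\rho_0)$ there is a
constant $C_\rho$, independent of $f$, $b$ and the initial data, such that
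\begin{equation}\label{uniform}
 \norm{(x(t),\lambda(t))-(\xi,\eta)}\le
 C_\rho\,\e^{-\rho t}\norm{(x_0,\lambda_0)-(\xi,\eta)},\quad\forall t\ge0.
\end{equation}
In particular, $\rho(A)\ge\rho_0$.
\end{proposition}
\begin{proof}
Assume \eqref{normal}, work in a scale $\rho<\rho_0$, and put
$E(t)=\e^{2t}\norm{z(t)}^2$. The positive constants $\varepsilon,C_1,C_2,C_3$
below depend only on $\alpha,\gamma,\beta$, $A$ and $\Psi$.

By \eqref{scale}, $K-\alpha$ vanishes only for $\omega=0$ and
$\sigma=1+a\in(0,\beta)$, and this $\sigma$ is not in $\spec(A^*A)$. Moreover,
$v\to-1$ as $|\omega|\to\infty$, uniformly on the compact set $\spec(A^*A)$.
Together with \eqref{scale}, \eqref{identity} and \eqref{F}, this gives
\begin{equation}\label{strict}
 |K-\alpha|\ge\varepsilon(1+|\omega|),\qquad
 \re(\Psi w)\le-\varepsilon|K-\alpha|^2\qquad\text{on }\R\times\spec(A^*A).
\end{equation}

Fix $T>0$. Let $P(t)=\e^tp(x(t))$ and $Q(t)=\e^tq(x(t))$ on $[0,T]$, and extend
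both by zero. By Lemma~\ref{lm:interp}(i),
\[
 W(\tau):=\int_\R\ip{P(t+\tau)}{Q(t)}\dd t\le\bar U\e^{-\tau}+\bar V\e^\tau,
 \qquad W(0)=\bar U+\bar V,
\]
where $\bar U=\int_0^T\e^{2t}U(x(t))\dd t\ge0$ and $\bar V\ge0$ is defined
likewise. Hence $mW(0)\ge\int\nu W$. We complexify $X$ and $Y$, with inner
products linear in the first argument, and write
$\hat P(\omega)=\int\e^{-i\omega t}P(t)\dd t$. Plancherel's theorem yields
\begin{equation}\label{iqc}
 \re\int_\R\Psi\,\ip{\hat P}{\hat Q}\dd\omega\ge0.
\end{equation}

Put $(\hat x,\hat\lambda)=\int_0^T\e^{(1-i\omega)t}z(t)\dd t$ and
$(r_1,r_2)=z(0)-\e^{(1-i\omega)T}z(T)$. Integration by parts in \eqref{AH}
gives
\[
 \hat P+\alpha\hat x-(1-i\omega)\hat x+A^*\hat\lambda=r_1,\qquad
 \hat\lambda=-\frac{A\hat x+r_2}{1-i\omega}.
\]
Regard $K$ as a normal operator by substituting $A^*A$ for $\sigma$.
Eliminating $\hat\lambda$ and using the first bound in \eqref{strict}, we get
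\[
 \hat x=(K-\alpha)^{-1}\hat P+r,\qquad\norm r_{L^2}^2\le C_1(E(0)+E(T)).
\]
Consequently
$\hat Q=\Delta\hat x-\hat P=(\gamma-K)(K-\alpha)^{-1}\hat P+\Delta r$. By the
spectral theorem, \eqref{strict} and \eqref{iqc} imply
$\varepsilon\norm{\hat P}_{L^2}\le2m\Delta\norm r_{L^2}$. This bounds $\hat x$,
and then $\hat\lambda$, in $L^2$. Since \eqref{AH} is autonomous, we conclude
that
\begin{equation}\label{endpoint}
 \int_t^TE\le C_2\,(E(t)+E(T)),\qquad0\le t\le T.
\end{equation}

Suppose now that $E$ grows subexponentially. For fixed $t$, the function
$I(T)=\int_t^TE-C_2E(t)$ satisfies $I\le C_2I'$ by \eqref{endpoint}. If it were
positive somewhere, it would grow exponentially. Hence
$\int_t^\infty E\le C_2E(t)$ for all $t$, and therefore
$\int_t^\infty E\le C_2E(0)\e^{-t/C_2}$. As $\norm z$ is non-increasing, we
have $E(t+1)\le\e^2\int_t^{t+1}E$, and $E\le\e^2E(0)$ on $[0,1]$. Thus
\begin{equation}\label{gain}
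 E(t)\le C_3E(0)\e^{-t/C_2}.
\end{equation}

Return to the original time, and let $\bar\rho>0$ be the supremum of the
exponents $\rho$ with $\norm{z(t)}=\OO(\e^{-\rho t})$. If $\bar\rho<\rho_0$,
then $E$ grows subexponentially in scale $\bar\rho$, and \eqref{gain}
contradicts the definition of $\bar\rho$. So $\bar\rho\ge\rho_0$. Hence
\eqref{gain} holds in every scale $\rho<\rho_0$, which proves \eqref{uniform}.
\end{proof}

All our lower bounds on $\rho(A)$ come from this proposition, so they hold in
the uniform sense \eqref{uniform}. We verify \eqref{F} as follows.

\begin{lemma}\label{lm:test}
Assume \eqref{scale} and put $\kappa=(1+\omega^2)v^2/(\beta-1)$.
\begin{enumerate}[(i)]
 \item The inequality in \eqref{F} holds at every $(\omega,\sigma)$ at which
 $vJ\le\max\{a,\kappa\}$.
 \item Condition \eqref{F} holds if $J\ge0$ and, for each
 $\Omega=\sqrt{s^2-1}$ with $s\in\Sigma(A)$,
 \[
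  J(\omega)\le\max\big\{1-\omega^2/\Omega^2,\ \min\{a,1/2\}\big\},
  \qquad0\le\omega<\Omega.
 \]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The case $vJ\le a$ is trivial. For the other case, $(\beta-1)\kappa\ge v^2$
gives
\[
 |K-\alpha|^2-(\beta-1-a)(\kappa-a)=a(\beta-1+\kappa-2v)\ge0.
\]
(ii) By (i) and evenness, we may assume that $v>0$ and $\omega\ge0$. Then
$\sigma=1+\Omega^2$ with $\Omega^2\ge\beta-1$, and
$(1+\omega^2)v=\Omega^2-\omega^2>0$. If $J\le1-\omega^2/\Omega^2$, then
$vJ\le\kappa$. Otherwise $1-\omega^2/\Omega^2<J\le\min\{a,1/2\}$. Then
$\Omega^2<2\omega^2$, so $v<1$ and $vJ\le a$.
\end{proof}

Two elementary multipliers give explicit results. Part (i) below is an instance
of the classical circle criterion, and we claim no novelty for it.

\begin{proposition}\label{pr:elem}
\begin{enumerate}[(i)]
 \item We always have $\rho(A)\ge\min\{\rQ,\alpha/3\}$.
 \item If $\beta$ is an eigenvalue of $A^*A$, then $\rho(A)\le\rQ$.
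 \item If $\Sigma(A)=\{\sqrt\beta\}$, and $\gamma\ge3\alpha/2$ or
 $\beta\ge\alpha^2/2$, then $\rho(A)=\rQ$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) In a scale $\rho<\min\{\rQ,\alpha/3\}$ we have $a>1$. For $\Psi=1$,
condition \eqref{F} reads $(v-a)(\beta-1-v)\le\omega^2v^2$. Only the range
$a<v<\beta-1$ needs checking. There $\sigma\ge\beta$, so
$\omega^2\ge(\beta-1-v)/(1+v)$, while $v^2/(1+v)\ge v-1\ge v-a$.

(ii) For $f=k\norm\cdot^2/2$ and $b=0$, the system reduces along an eigenvector
to $\ddot u+k\dot u+\beta u=0$. Take $k=\alpha$ and $k=\gamma$.

(iii) In a scale $\rho<\rQ$, either hypothesis gives $\Omega^2:=\beta-1>1$, by
\eqref{scale}. Let $k=2\Omega^2/(\Omega^2-1)$, $m=k/(k-1)$ and
$\nu(\tau)=k\e^{k\tau}\mathbf 1_{\tau<0}$. Then $\Psi=m-k/(k+i\omega)$ is a
multiplier, and
\[
 J=\frac k{k+\omega^2}\Big(1-\frac{\omega^2}{\Omega^2}\Big).
\]
For $\sigma=\beta$ we get $vJ=k\kappa/(k+\omega^2)\le\kappa$. For $\sigma=0$ we
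get $vJ=-J\le\omega^2/\Omega^2\le\kappa$. So Lemma~\ref{lm:test}(i) applies.
\end{proof}

\subsection{Multipliers from inner functions}
When $a$ is small, Lemma~\ref{lm:test}(ii) asks for a multiplier whose function
$J$ nearly vanishes at all the frequencies $\Omega$. The next lemma allows us
to prescribe a majorant of $J$. We write $d_\pm$ for the positive and negative
parts of a function $d$.

\begin{lemma}\label{lm:build}
Let $d:[0,+\infty)\to\R$ satisfy $\int_0^\infty(1+\tau)\e^\tau|d|\dd\tau<+\infty$
and
\[
 \Gamma(d):=\int_0^\infty\big((1-\tau)\e^\tau d_+(\tau)-d_-(\tau)\cosh\tau\big)
 \dd\tau>0.
\]
Suppose that $D(\omega)=\int_0^\infty d(\tau)\cos\omega\tau\dd\tau$ is
non-negative on $\R$. Then some multiplier satisfies $0\le J\le D/D(0)$.
\end{lemma}
\begin{proof}
Note that $D(0)\ge\Gamma(d)>0$. Define
\[
 n(\tau)=\int_\tau^\infty\e^{u-\tau}d_+(u)\dd u\quad(\tau\ge0),\qquad m=n(0),
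 \qquad\nu(\tau)=n(-\tau)\mathbf 1_{\tau<0}+\tfrac12d_-(|\tau|).
\]
These data define a multiplier $\Psi$, because Fubini's theorem gives
\[
 \int_\R\e^{\pm\tau}\nu\dd\tau\le
 \int_0^\infty(\tau\e^\tau d_++d_-\cosh\tau)\dd\tau=m-\Gamma(d).
\]
We have $-n'=n+d_+$, and hence $m=\int_0^\infty(n+d_+)$. Integrating by parts,
we find
\begin{align*}
 \omega\im\Psi&=\omega\int_0^\infty n\sin\omega\tau\dd\tau
 =\int_0^\infty(n+d_+)(1-\cos\omega\tau)\dd\tau\ge D(0)-D(\omega),\\
 \re\Psi&=m-\int_0^\infty(n+d_-)\cos\omega\tau\dd\tau=\omega\im\Psi+D(\omega).
\end{align*}
Thus $J=D/\re\Psi$ and $\re\Psi\ge D(0)$.
\end{proof}

The weight $\e^\tau$ makes $D$ holomorphic in the strip $|\im\omega|<1$. The
map $\omega\mapsto\cosh(\pi\omega/2)$ sends this strip to the right half-plane,
and sends $y\pm i$ to $\pm i\sinh(\pi y/2)$ for real $y$. This is where the
constant $\pi$ in $\Lambda$ and $\BB(A)$ comes from.

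\begin{lemma}\label{lm:inner}
There are absolute constants $\delta>0$ and $\varepsilon_0\in(0,1/8]$ with the
following property. Let $\varepsilon\ge0$ and $\zeta_1,\dots,\zeta_N>0$, where
$N\ge0$, satisfy $\varepsilon+\sum_j1/\zeta_j\le\varepsilon_0$. Put
\[
 G(\zeta)=\e^{-\varepsilon\zeta}\prod_{j=1}^N
 \Big(\frac{\zeta_j-\zeta}{\zeta_j+\zeta}\Big)^2.
\]
Then $G(1)\ge1/2$, and some multiplier satisfies
\[
 0\le J(\omega)\le\e^{-\delta\omega^2}\,\frac{G(\cosh(\pi\omega/2))}{G(1)},
 \quad\forall\omega\in\R.
\]
\end{lemma}
\begin{proof}
First, $G(1)\ge1-\varepsilon-4\sum_j1/\zeta_j\ge1/2$. Let
\[
 D(\omega)=\e^{-\delta\omega^2}G(\cosh(\pi\omega/2)),\qquad
 d(\tau)=\frac1\pi\int_\R D(\omega)\e^{i\omega\tau}\dd\omega.
\]
On $\R$ the function $D$ is even and non-negative, so $d$ is real and even. For
$G=1$ we obtain $d_0(\tau)=(\pi\delta)^{-1/2}\e^{-\tau^2/(4\delta)}$, and
$\Gamma(d_0)\to1$ as $\delta\to0$. Fix $\delta$ so that $\Gamma(d_0)\ge1/2$.

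The function $G$ is holomorphic near the closed right half-plane, on which
$|G|\le1$. Moving the line of integration to $\R+i$ gives
\[
 \e^\tau(d-d_0)(\tau)=\frac1\pi\int_\R\Phi(y)\e^{iy\tau}\dd y,\qquad
 \Phi(y)=\e^{-\delta(y+i)^2}\big(G(i\sinh(\pi y/2))-1\big).
\]
For real $r$ we have $G(ir)=\e^{-i\varphi(r)}$, where
$\varphi(r)=\varepsilon r+4\sum_j\arctan(r/\zeta_j)$. Here $\varphi(0)=0$ and
$|\varphi'|,|\varphi''|\le4\varepsilon_0$, whatever the value of $N$. Therefore
\[
 |\Phi(y)|+|\Phi''(y)|\le C\varepsilon_0(1+y^2)\e^{-\delta y^2+\pi|y|}.
\]
Since $(1+\tau)/(1+\tau^2)$ is square integrable, the Cauchy--Schwarz
inequality and Plancherel's theorem yield
\[
 |\Gamma(d)-\Gamma(d_0)|\le\int_0^\infty(1+\tau)\e^\tau|d-d_0|\dd\tau
 \le C\norm{\Phi-\Phi''}_{L^2}\le C\varepsilon_0.
\]
For small $\varepsilon_0$ we get $\Gamma(d)>0$. By Fourier inversion,
$D(\omega)=\int_0^\infty d\cos\omega\tau\dd\tau$, so Lemma~\ref{lm:build}
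applies.
\end{proof}

The Gaussian factor handles the low frequencies, since
\begin{equation}\label{gauss}
 \e^{-\delta\omega^2}\le\frac1{1+\delta\omega^2}\le1-\frac{\omega^2}{\Omega^2}
 \qquad\text{if }\ \omega^2+1/\delta\le\Omega^2.
\end{equation}
Also, in a scale $\rho<\rQ$ we have $\alpha>2$, so each $s\in\Sigma(A)$
satisfies
\begin{equation}\label{freq}
 \Omega=\sqrt{s^2-1}\ge s-1\ge2s/\alpha-1.
\end{equation}
For an arbitrary spectrum we use the singular factor of $G$.

\begin{theorem}\label{th:all}
There is an absolute constant $c>0$ such that every $A$ satisfying {\rm(A2)}
obeys
\[
 \rho(A)\ge\rho_0:=\min\Big\{\rQ,\ \frac\alpha2\big(1-\e^{-c\Lambda}\big)\Big\}.
\]
\end{theorem}
\begin{proof}
Let $c=\frac14\varepsilon_0\exp(-\frac\pi2(1+\delta^{-1/2}))$. If
$\e^{-c\Lambda}\ge1/3$, the claim follows from Proposition~\ref{pr:elem}(i). So
assume that $\e^{-c\Lambda}<1/3$ and work in a scale $\rho<\rho_0$. Then
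$\e^{-c\Lambda}\le\min\{a,1/2\}$.

Take the multiplier of Lemma~\ref{lm:inner} with
$G(\zeta)=\e^{-\varepsilon_0\zeta}$, and let $0\le\omega<\Omega$ be as in
Lemma~\ref{lm:test}(ii). If $\omega^2+1/\delta\le\Omega^2$, then
$J\le\e^{-\delta\omega^2}\le1-\omega^2/\Omega^2$ by \eqref{gauss}. Otherwise,
\eqref{freq} gives $\omega\ge2\sqrt\beta/\alpha-1-\delta^{-1/2}$, and so
\[
 J\le2\exp\big(-\varepsilon_0\cosh(\pi\omega/2)\big)\le2\e^{-2c\Lambda}
 \le\e^{-c\Lambda}\le\min\{a,1/2\}.
\]
Hence \eqref{F} holds, and Proposition~\ref{pr:crit} applies.
\end{proof}

For a sparse spectrum we instead place a zero of $J$ at each frequency. We
shall use the identity
\begin{equation}\label{tanh}
 \frac{\cosh(\pi\Omega/2)-\cosh(\pi\omega/2)}
      {\cosh(\pi\Omega/2)+\cosh(\pi\omega/2)}
 =\tanh\frac{\pi(\Omega-\omega)}4\,\tanh\frac{\pi(\Omega+\omega)}4.
\end{equation}

\begin{theorem}\label{th:small}
There is an absolute constant $c>0$ such that {\rm(A2)} and $\BB(A)\le c$ imply
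$\rho(A)\ge\rQ$. Equality holds if, in addition, $\sqrt\beta=\min\Sigma(A)$.
\end{theorem}
\begin{proof}
As $\Sigma(A)$ is bounded and $\BB(A)$ is finite, we have
$\Sigma(A)=\{s_1,\dots,s_N\}$. Work in a scale $\rho<\rQ$, and put
$\Omega_j=\sqrt{s_j^2-1}$ and $\zeta_j=\cosh(\pi\Omega_j/2)$. By \eqref{freq},
\[
 \sum_j1/\zeta_j\le2\e^{\pi/2}\BB(A)\le10c.
\]
Fix an absolute constant $\omega_0>0$ such that
$2(1+\omega)\e^{-\delta\omega^2}\le1$ for $\omega\ge\omega_0$. If $c$ is small,
then $\sum_j1/\zeta_j\le\varepsilon_0$ and $\Omega_j^2\ge\omega_0^2+1/\delta$
for all $j$. Take the multiplier of Lemma~\ref{lm:inner} with these $\zeta_j$
and $\varepsilon=0$, and fix $j$.

Let $0\le\omega\le\omega_0$. Since $G$ decreases on $[1,\min_k\zeta_k]$,
\eqref{gauss} gives $J\le\e^{-\delta\omega^2}\le1-\omega^2/\Omega_j^2$.

Let $\omega_0\le\omega<\Omega_j$ and put $u=\Omega_j-\omega$. By \eqref{tanh},
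the $j$th factor of $G(\cosh(\pi\omega/2))$ is at most $\min\{1,u\}$, and the
other factors are at most $1$. Hence
\[
 J\le\frac{\min\{1,u\}}{1+\omega}\le\frac u{u+\omega}=1-\frac\omega{\Omega_j}
 \le1-\frac{\omega^2}{\Omega_j^2}.
\]
Lemma~\ref{lm:test}(ii) and Proposition~\ref{pr:crit} give $\rho(A)\ge\rQ$. The
last assertion follows from Proposition~\ref{pr:elem}(ii), because isolated
points of $\spec(A^*A)$ are eigenvalues.
\end{proof}

\section{Slowly decaying solutions}\label{sec4}
We call $s\in\Sigma(A)$ \emph{repeated} if $\dim\ker(A^*A-s^2\id)\ge2$. In this
section $b=0$ and $\theta=1-\alpha/\gamma$. Frequencies are measured in the
unit $\alpha/2$: to a singular value $s_j>\alpha/2$ we attach
\[
 \Omega_j=\sqrt{4s_j^2/\alpha^2-1},\qquad\zeta_j=\cosh(\pi\Omega_j/2).
\]

\subsection{Perturbed spirals}
For $f=\alpha\norm\cdot^2/2$, each repeated $s_j>\alpha/2$ carries a spiral
with exponent $\alpha/2$. We detune these spirals by amounts proportional to
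weights $\mu_j$ of either sign. If the convexity inequalities become strict to
first order, there is room to lower the exponent.

\begin{proposition}\label{pr:spiral}
Let $s_1,\dots,s_N>\alpha/2$ be distinct repeated singular values of $A$.
Suppose that there are real numbers $\mu_j$ for which
$W_0(\tau)=\sum_j\mu_j(\cos\Omega_j\tau-\Omega_j\sin\Omega_j\tau)$ satisfies
\begin{equation}\label{W0}
 W_0(0)-|W_0'(0)|\ge\tfrac12,\qquad
 W_0''(\tau)\le\tfrac14\cosh\tau,\quad\forall\tau\in\R.
\end{equation}
Let $H\ge\max_j\{N,|\mu_j|,\Omega_j,1/\Omega_j\}$. Then there are
$f\in\FF_{\alpha,\gamma}$ and a solution $z:\R\to X\times Y$ of \eqref{AH}
satisfying \eqref{normal} such that
\[
 \norm{z(t)}=\e^{-\rho t}\norm{z(0)}>0\quad\forall t\in\R,\qquad
 0<\rho\le\frac\alpha2\big(1-c\,\theta H^{-18}\big).
\]
\end{proposition}
\begin{proof}
Let $\varepsilon=c_0H^{-9}$, where $c_0\in(0,1/2)$ is a small absolute
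constant, and let $\rho=\alpha/(2+\theta\varepsilon^2)$. This $\rho$ obeys the
stated bound. Work in scale $\rho$. Then $a=\theta\varepsilon^2$ and
$\alpha<2+\theta\le\alpha/(1-\theta)=\gamma$. As
$\FF_{\alpha,2+\theta}\subset\FF_{\alpha,\gamma}$, we may replace $\gamma$ by
$2+\theta$, keeping the value of $\theta$. The chosen eigenvalues of $A^*A$ are
now $\sigma_j=(1+\Omega_j^2)(1+a/2)^2$.

Put $v_j=\theta\varepsilon\mu_j$ and define $\omega_j$ by
$1+\omega_j^2=\sigma_j/(1+v_j)$. Then
$|\omega_j^2-\Omega_j^2|\le C\varepsilon H^3$. For small $c_0$ we can therefore
take $\omega_j>0$, with $|\omega_j-\Omega_j|\le C\varepsilon H^4\le1$. Let
$K_j$ and $w_j$ be the values of \eqref{symbols} at $(\omega_j,\sigma_j)$. Then
\[
 \frac{w_j}{\theta^2\varepsilon}
 =\big(\mu_j(1+i\omega_j)-\varepsilon\big)
  \big(1-\varepsilon\mu_j(1-i\omega_j)\big).
\]
Hence, for $k=0,1,2$,
\[
 \Big|\frac{w_j}{\theta^2\varepsilon}-\mu_j(1+i\Omega_j)\Big|
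 \le C\varepsilon H^5,\qquad
 \big|\omega_j^k\e^{i\omega_j\tau}-\Omega_j^k\e^{i\Omega_j\tau}\big|
 \le C\varepsilon H^6\cosh\tau.
\]
Set $W(\tau)=\re\sum_jw_j\e^{i\omega_j\tau}$, and note that
$W_0(\tau)=\re\sum_j\mu_j(1+i\Omega_j)\e^{i\Omega_j\tau}$. For small $c_0$ we
obtain
\[
 \Big|\frac{W^{(k)}(\tau)}{\theta^2\varepsilon}-W_0^{(k)}(\tau)\Big|
 \le C\varepsilon H^9\cosh\tau\le\frac{\cosh\tau}{12},\qquad k=0,1,2.
\]
By \eqref{W0}, it follows that $W(0)-|W'(0)|\ge\theta^2\varepsilon/3$ and
$W''(\tau)\le(\theta^2\varepsilon/3)\cosh\tau$. Integrating twice and using
$|\sinh\tau-\tau|\le\cosh\tau-1$, we get
\begin{equation}\label{Wineq}
\begin{split}
 W(\tau)&\le W(0)+W'(0)\tau+\big(W(0)-|W'(0)|\big)(\cosh\tau-1)\\
 &\le W(0)\cosh\tau+W'(0)\sinh\tau=\bar U\e^{-\tau}+\bar V\e^\tau,
\end{split}
\end{equation}
where $\bar U=(W(0)-W'(0))/2$ and $\bar V=(W(0)+W'(0))/2$ are positive.

Choose a plane in each $\ker(A^*A-\sigma_j\id)$ and identify it isometrically
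with $\mathbb C$. These planes are mutually orthogonal. For $t\in\R$, define
\[
 x(t)=\big(\e^{(-1+i\omega_j)t}\big)_j,\qquad
 g(t)=\big(K_j\e^{(-1+i\omega_j)t}\big)_j,\qquad
 \lambda(t)=-\int_t^\infty Ax(u)\dd u.
\]
Then $\dot\lambda=Ax$, and $\dot x+g+A^*\lambda=0$ by \eqref{symbols}. Both
$\norm{x(t)}$ and $\norm{\lambda(t)}$ are constant multiples of $\e^{-t}$. By
\eqref{Wineq},
\[
 \ip{g(u)-\alpha x(u)}{\gamma x(t)-g(t)}=\e^{-u-t}W(u-t)
 \le\bar U\e^{-2u}+\bar V\e^{-2t},
\]
with equality if $u=t$. Apply Lemma~\ref{lm:interp}(ii) to the family
$(x(t),g(t),\bar U\e^{-2t},\bar V\e^{-2t})_{t\in\R}$ together with $(0,0,0,0)$.
It gives $f\in\FF_{\alpha,\gamma}$ with $\nabla f(x(t))=g(t)$ and
$\nabla f(0)=0$. Subtracting $f(0)$ completes the proof.
\end{proof}

\subsection{Weights from Blaschke products}
The constant function $1$ satisfies \eqref{W0} with room to spare. We
approximate it, relative to the weight $\cosh\tau$, using only the frequencies
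$\Omega_j$. This is a problem of M\"untz--Sz\'asz type, for which the use of
Blaschke products is classical; cf.\ \cite{PW}.

\begin{lemma}\label{lm:res}
There is an absolute constant $C_0\ge1$ with the following property. If
$\Omega_1,\dots,\Omega_N>0$ are distinct and $\sum_j1/\zeta_j\ge C_0$, then
\eqref{W0} holds for
\[
 \mu_j=-\frac{2B(0)\e^{-\Omega_j^2}}{\Omega_jB'(\Omega_j)},\qquad\text{where }\
 B(\omega)=\prod_{k=1}^N
 \frac{\zeta_k-\cosh(\pi\omega/2)}{\zeta_k+\cosh(\pi\omega/2)}.
\]
\end{lemma}
\begin{proof}
The function $B$ is even and holomorphic near the strip $|\im\omega|\le1$. By
\eqref{tanh}, its zeros in the strip are the points $\pm\Omega_j$, and they are
simple. Moreover, $|B|=1$ on the boundary of the strip, and $|B|\to1$ uniformly
as $|\re\omega|\to\infty$. Put $R(\tau)=\sum_j\mu_j\cos\Omega_j\tau$. The
residue theorem gives
\[
 1-R(\tau)=\frac{B(0)}{2\pi i}\Big(\int_{\R-i}-\int_{\R+i}\Big)
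 \frac{\e^{-\omega^2+i\omega\tau}}{\omega B(\omega)}\dd\omega.
\]
Differentiating under the integrals, we obtain
$|(1-R)^{(k)}(\tau)|\le CB(0)\cosh\tau$ for $0\le k\le3$. Finally,
\[
 0<B(0)=\prod_j\frac{\zeta_j-1}{\zeta_j+1}\le\exp\Big(-\sum_j1/\zeta_j\Big)
 \le\e^{-C_0}.
\]
Since $W_0=R+R'$, condition \eqref{W0} holds for large $C_0$.
\end{proof}

We can now prove the converse of Theorem~\ref{th:small}.

\begin{theorem}\label{th:large}
If the sum of $\e^{-\pi s/\alpha}$ over the distinct repeated singular values
$s$ of $A$ exceeds $C_0$, then $\rho(A)<\alpha/2$ for every $\gamma>\alpha$.
\end{theorem}
\begin{proof}
Choose finitely many of these values, $s_1,\dots,s_N$, for which the sum still
exceeds $C_0$. If some $s_j\le\alpha/2$, then $f=\gamma\norm\cdot^2/2$ has a
solution with exponent $(\gamma-(\gamma^2-4s_j^2)^{1/2})/2<s_j\le\alpha/2$.
Otherwise $1/\zeta_j\ge\e^{-\pi\Omega_j/2}\ge\e^{-\pi s_j/\alpha}$ for all $j$,
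so Lemma~\ref{lm:res} and Proposition~\ref{pr:spiral} apply.
\end{proof}

With equally spaced frequencies, the same construction matches
Theorem~\ref{th:all}.

\begin{theorem}\label{th:slow}
Let $0<\alpha<\gamma$ and $\beta>0$. There exist $n\le C\Lambda$, a diagonal
$n\times n$ matrix $A$ with diagonal entries in
$[\sqrt\beta,\sqrt\beta+3\alpha/2]$, a function $f\in\FF_{\alpha,\gamma}$ on
$\R^n$, and a solution $z$ of \eqref{AH} satisfying \eqref{normal} such that
\[
 \norm{z(t)}=\e^{-\rho t}\norm{z(0)}>0\quad\forall t\in\R,\qquad
 0<\rho\le\frac\alpha2\big(1-\theta\e^{-C\Lambda}\big).
\]
\end{theorem}
\begin{proof}
Let $N=\lceil C_0\e^\pi\Lambda\rceil$ and $n=2N$. For $1\le j\le N$, put
\[
 \Omega_j=\frac{2\sqrt\beta}\alpha+1+\frac jN,\qquad
 s_j=\frac\alpha2\sqrt{1+\Omega_j^2}\in[\sqrt\beta,\sqrt\beta+3\alpha/2],
\]
and let $A=\operatorname{diag}(s_1,s_1,\dots,s_N,s_N)$. Both $\Omega_j$ and
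$\zeta_j$ are at most $\e^{\pi\Omega_j/2}\le\e^\pi\Lambda$. Hence
$1\le\Omega_j\le N$ and $\sum_j1/\zeta_j\ge C_0$.

It remains to bound the weights of Lemma~\ref{lm:res}. We have
$\tanh(\pi u/4)\ge\min\{u,1\}/2$ for $u\ge0$. So \eqref{tanh} yields
\[
 |B'(\Omega_j)|=\frac\pi4\tanh\frac{\pi\Omega_j}2\prod_{k\ne j}
 \tanh\frac{\pi(\Omega_k+\Omega_j)}4\tanh\frac{\pi|k-j|}{4N}
 \ge\frac{(j-1)!\,(N-j)!}{2\,(4N)^{N-1}}.
\]
Since $(j-1)!\,(N-j)!\ge2^{1-N}(N-1)!$ and $N!\ge(N/\e)^N$, the right-hand side
is at least $4(8\e)^{-N}$. Thus $|\mu_j|\le(8\e)^N$, and
Proposition~\ref{pr:spiral} applies with $H=(8\e)^N\le\e^{C\Lambda}$.
\end{proof}

\begin{remark}
The function $f$ just constructed need not be $C^2$. For global estimates such
as \eqref{uniform}, however, additional smoothness does not help. Let
$\tilde f$ be the convolution of $f$ with the standard Gaussian. It is real
analytic, belongs to $\FF_{\alpha,\gamma}$, and satisfies
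$\norm{\nabla\tilde f-\nabla f}\le\gamma\sqrt n$. Let $\tilde z_*$ be the
corresponding saddle point, and let $\tilde z$ be the corresponding solution
with $\tilde z(0)=z(-2T)$. Monotonicity gives
$\norm{\tilde z(T)-z(-T)}\le\gamma\sqrt n\,T$. Hence
\[
 \frac{\norm{\tilde z(T)-\tilde z_*}}{\norm{\tilde z(0)-\tilde z_*}}
 \sim\e^{-\rho T}\quad\text{as }T\to+\infty,
\]
and \eqref{uniform} fails for $\tilde f$ with every exponent larger than
$\rho$.
\end{remark}

\section{The worst-case rate and examples}\label{sec5}

\begin{theorem}\label{th:main}
There are absolute constants $0<c<C$ such that \eqref{main} holds for all
$0<\alpha<\gamma$ and $\beta>0$. If $\gamma\ge2\alpha$, then
\[
 \rho_*=\min\Big\{\rQ,\ \frac\alpha2\Big(1-
 \exp\big(-\vartheta\,\e^{\pi\sqrt\beta/\alpha}\big)\Big)\Big\}
\]
for some $\vartheta=\vartheta(\alpha,\gamma,\beta)\in[c,C+1]$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:all}. The upper bound follows from
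Proposition~\ref{pr:elem}(ii) and Theorem~\ref{th:slow}. If $\gamma\ge2\alpha$,
then $1-\alpha/\gamma\ge1/2\ge\e^{-\Lambda}$, and the intermediate value
theorem provides $\vartheta$.
\end{proof}

\begin{corollary}\label{co:dim}
Let $4\beta\ge\alpha(2\gamma-\alpha)$, so that $\rQ=\alpha/2$. Among the
operators $A$ that satisfy {\rm(A2)} and $\rho(A)<\alpha/2$, the least value of
$\rank A$ and the least value of $\dim X$ both lie between
$c\,\e^{\pi\sqrt\beta/\alpha}$ and $C\,\e^{\pi\sqrt\beta/\alpha}$.
\end{corollary}
\begin{proof}
We have $\Lambda\,\BB(A)\le\rank A\le\dim X$, so Theorem~\ref{th:small} gives
the lower bound. Theorem~\ref{th:slow} gives the upper bound.
\end{proof}

\begin{remark}
The primal-dual gap $L(x,\eta)-L(\xi,\lambda)$ lies between
$\alpha\norm{x-\xi}^2/2$ and $\gamma\norm{x-\xi}^2/2$. In all the solutions
used for our upper bounds, $x$ decays with the same exponent as $z$. The
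results therefore also hold for the gap, with all exponents doubled.
\end{remark}

\begin{example}[A dual gain]
Replace the second equation of \eqref{AH} by $\dot\lambda=k(Ax-b)$ with $k>0$.
After rescaling $\lambda$, this is \eqref{AH} for the operator $\sqrt k\,A$. Qu
and Li \cite[Section IV]{QL} observed on a quadratic example that the decay
rate stops improving as $k$ grows. By Theorem~\ref{th:small}, a matrix $A$
satisfying (A2) has $\rho(\sqrt k\,A)=\alpha/2$ as soon as
\[
 \sqrt{k\beta}\ \ge\ \max\Big\{\tfrac12\sqrt{\alpha(2\gamma-\alpha)},\
 \frac\alpha\pi\big(\log\rank A+C\big)\Big\}.
\]
So the rate saturates at a finite gain on the whole class
$\FF_{\alpha,\gamma}$. Quadratic objectives account only for the first term.
By Corollary~\ref{co:dim}, the logarithmic term is needed as well, and its
coefficient $\alpha/\pi$ cannot be lowered.
\end{example}

\begin{example}[One singular value]
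The data of \cite[Example 6.1]{Nie} are $A=\id$ on $\R^2$, $\alpha=1/2$ and
$\gamma=3/2$. By Proposition~\ref{pr:elem}(iii), the exponent $1/4$ found there
for a quadratic function is the value of $\rho(A)$.

Near critical damping, the exponent $\rQ$ can fail even in the plane. Take
$\alpha=2$, $\gamma=12/5$, $\beta=3/2$ and $A=\sqrt\beta\,\id$ on $\R^2$. Then
$\gamma^2<4\beta$, so $\rQ=1$. With $N=1$, $\Omega_1^2=1/2$ and $\mu_1=1$, we
have $W_0(0)=1$, $W_0'(0)=-1/2$ and
\[
 W_0''(\tau)=\tfrac12(\Omega_1\sin\Omega_1\tau-\cos\Omega_1\tau)
 \le\tfrac14\big(|\tau|-2+\tau^2/2\big)\le\tfrac14\cosh\tau,
\]
where the last step uses $|\tau|\le3+\tau^4/24$. Proposition~\ref{pr:spiral}
gives $\rho(A)<\rQ$.
\end{example}

\end{document}
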